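# Geometrically Coupled Monte Carlo Beyond Antithetic Samples and Convex Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A K-optimal coupling of Monte Carlo samples minimises mean squared error when the integrand is drawn from a Gaussian process. Rowland et al. (2018) found such couplings for two samples when the kernel is convex in the distance. For more samples, they optimised only over antithetic ensembles with independent lengths. We optimise over all couplings. We solve the two-sample problem exactly for a class of non-convex kernels that contains the Gaussian. For 2d samples from a thin isotropic shell in ℝᵈ, we reduce the problem, to leading order, to transport between two copies of the radial law. For the Gaussian kernel we obtain exact solutions, and sharp thresholds beyond which antithetic sampling is suboptimal.

## 1 Introduction and related work

When each evaluation of an integrand is expensive, it pays to choose the joint law of the samples carefully. Rowland et al. (2018) cast this choice as a multi-marginal transport problem and solved two cases for isotropic targets. Their Theorem 2.9 states that two samples should have opposite directions and countermonotone lengths, provided the kernel is strictly convex and decreasing in the distance. They show by example that this fails for the Gaussian kernel. Their Theorem 2.10 states that m ≤ d pairs (Xᵢ, −Xᵢ) with independent lengths should be mutually orthogonal. It does not compare these ensembles with other couplings, and the general problem was left open.

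When all lengths are equal, the regular simplex and the cross-polytope are optimal (Cohn and Kumar, 2007), so the difficulty lies in the interaction between lengths and directions. For the related costs of random features, Reid et al. (2023) couple directions through simplices and adapt them to the lengths in a small-input limit. Reid et al. (2025) couple the lengths of two samples optimally and leave larger ensembles open. For costs φ(x + y) of changing convexity, the closest work we know is Uckelmann (1997), on uniform marginals.

Our contributions are listed below. The main text gives the ideas, and the Appendix gives full proofs.

- We extend Theorem 2.9 to bell-shaped kernels, with an explicit optimal coupling (Theorem 2.2).
- We remove both restrictions on the coupling in Theorem 2.10, and find the optimal error of n = 2m samples to within O(n^(−3/2)). This holds for every isotropic target when n ≤ d + 1, and for shells of dimension-free width when n = 2d (Theorem 3.1).
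- For the Gaussian kernel we give exactly K-optimal couplings of 2d samples with random lengths, on a shell that cannot be widened (Theorem 3.2). For Gaussian targets we find the sharp asymptotic gain over Theorem 2.10 at every bandwidth (Theorem 3.3).

## 2 Optimal couplings of two samples

### 2.1 K-optimal couplings

Let η be isotropic on ℝᵈ. For X ∼ η, let R = ‖X‖ have law ρ, distribution function F and quantile function Q. Let Λₙ(η) be the set of laws of (X₁, …, Xₙ) with all marginals η. Averaged over f ∼ GP(0, K), the mean squared error of n⁻¹∑f(Xᵢ) under μ ∈ Λₙ(η) is

$$\mathcal E(\mu)=\frac1{n^2}\sum_{i,j}\mathbb E K(X_i,X_j)-\iint K\,d\eta\,d\eta. \tag{1}$$

Minimisers are called *K-optimal*, and 𝓔ₙ* denotes the minimum.

To *symmetrise* a random configuration, apply one Haar orthogonal matrix to all its points and relabel them uniformly at random. If the laws of the lengths average to ρ, the result lies in Λₙ(η).

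### 2.2 Solving for bell-shaped kernels

**Definition 2.1.** A positive definite kernel K(x, y) = φ(‖x − y‖), with φ(t) = φ(0) − ∫₀ᵗκ and κ ≥ 0, is *bell-shaped* if for some τ ≥ 0:

- κ is strictly increasing on (0, τ) and strictly decreasing on (τ, ∞);
- κ(τ + s) ≥ κ(τ − s) for 0 < s < τ;
- κ is continuous on [0, ∞) if τ > 0.

The case τ = 0 is that of Theorem 2.9. The second condition holds whenever (log κ)′ is convex. The class therefore contains the Gaussian, powered exponential, Matérn-3/2 and Matérn-5/2 kernels.

Let φ̂ equal φ on [τ, ∞) and follow its tangent at τ on [0, τ]. Then φ̂ ≥ φ is convex, with −φ̂′(t) = κ̂(t) := κ(max(t, τ)). Set Q = ∞ on [1, ∞) and κ̂(∞) = 0. For p ∈ [0, 1) and x ∈ [0, τ/2], define

$$y_p(s)=Q(1+p-F(s)),\qquad x_p=Q\big(\tfrac{1+p}2\big),$$

$$\Xi_p(x)=\frac{\varphi(2x)-\hat\varphi(2x_p)}2-\int_x^{x_p}\hat\kappa(s+y_p(s))\,ds.$$

**Theorem 2.2.** Let K be bell-shaped.

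(i) For every isotropic η there is a measure ν ≤ ρ on [0, τ/2) for which Algorithm A is K-optimal.

(ii) Let τ > 0, and let F be continuous and strictly increasing on [0, ∞) with F(0) = 0. Let a(p) be the smallest minimiser of Ξₚ, and let p* = min{p : min Ξₚ ≥ 0}. Then ν can be taken to be the image under a of Lebesgue measure on (0, p*). The coupling of Theorem 2.9 is K-optimal if and only if p* = 0, and the coupling X₂ = −X₁ is never K-optimal.

> **Algorithm A (split lengths).** With probability equal to the mass of ν, draw R₁ = R₂ from normalised ν. Otherwise draw (R₁, R₂) countermonotonically from normalised ρ − ν. Output (R₁U, −R₂U), with U an independent uniform unit vector.

For τ = 0 we have ν = 0, which recovers Theorem 2.9. The function a is built one level at a time, a device from isotonic regression (Barlow et al., 1972). Section 6 certifies optimality with a dual potential.

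## 3 Optimal couplings of many samples

### 3.1 Reduction to two-marginal transport

We now take K(x, y) = Φ(‖x − y‖²), where Φ(s) = ∫e^(−γs/2) dϑ(γ) and ϑ is a probability measure on (0, ∞). Up to scaling and an additive constant, these are the non-constant continuous radial kernels that are positive definite in every dimension (Schoenberg, 1938). Put

$$w(r)=e^{-\gamma r^2/2},\qquad b(r)=\sqrt\gamma\,r\,w(r),\qquad g(s)=e^s-1-s,$$

$$q(r,r',t)=\int w(r)w(r')\frac{g(\gamma rr't)}{t^2}\,d\vartheta,\qquad c(r,r')=q(r,r',-1).$$

Since g(s)/s² = ∫₀¹(1 − v)e^(vs) dv, the function q is nonnegative, nondecreasing and convex in t. For unit vectors u, u′ with inner product t,

$$K(ru,r'u')=\int\big(w(r)w(r')+b(r)b(r')t\big)\,d\vartheta+t^2q(r,r',t).$$

In particular q ≤ 1 for t ∈ [−1, 1].

Write Xᵢ = Rᵢuᵢ and tᵢⱼ = ⟨uᵢ, uⱼ⟩. By (1), n²𝓔(μ) equals a constant independent of μ plus

$$\Delta(\mu)=\underbrace{\int\operatorname{Var}\Big(\sum_iw(R_i)\Big)d\vartheta}_{\rm Rad}+\underbrace{\int\mathbb E\Big\|\sum_ib(R_i)u_i\Big\|^2d\vartheta}_{\rm Lin}+\underbrace{\mathbb E\sum_{i\ne j}t_{ij}^2\,q(R_i,R_j,t_{ij})}_{\rm Rem}. \tag{2}$$

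All three terms are nonnegative. Let μ_ort be the coupling of Theorem 2.10, with n = 2m samples, and let V = ∫Var w(R) dϑ. Then

$$\Delta(\mu_{\rm ort})=n\big(2V+\mathbb E\,c(R,R)\big). \tag{3}$$

For a compact interval I ⊂ (0, ∞), let σ_I be the minimum of ∂ₜq(r, r′, −1) over I². Call I *rigid* if

$$4\Big(\max_{I^2}c-\min_{I^2}c\Big)\le\sigma_I.$$

This condition does not involve d. By continuity, every r > 0 is interior to a rigid interval.

**Theorem 3.1.** Let n = 2m, and assume one of the following.

(a) n ≤ d + 1, and η is any isotropic law. Set T = 0.

(b) n = 2d, and ρ is supported in a rigid interval I. Set T = min 𝔼c(R, R′), over all couplings of two copies of ρ.

Then

$$0\le\frac{2V+\mathbb E\,c(R,R)-T}{n}-\big(\mathcal E(\mu_{\rm ort})-\mathcal E_n^*\big)\le\frac{C}{n^{3/2}},$$

and Algorithm B has error at most 𝓔ₙ* + Cn^(−3/2). In case (a), C = 2. In case (b), C depends only on I.

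Comparison with independent antithetic pairs gives 𝓔(μ_ort) ≤ 2/n. So for a fixed kernel and a fixed non-degenerate ρ, a fixed fraction of the error of μ_ort can be removed as n → ∞, and the theorem determines the largest possible saving.

> **Algorithm B (stratified simplices).**
>
> *Case (a).* Draw Rᵢ = Q((i − Uᵢ)/n), with Uᵢ independent and uniform on (0, 1). Split the indices into ⌊√n⌋ consecutive blocks whose sizes differ by at most one. Give each block the directions of a centred regular simplex, using mutually orthogonal subspaces. Symmetrise.
>
> *Case (b).* Let π attain T, and cut I² into N² equal squares, where N = ⌈d^(1/4)⌉. Taking the squares in turn, divide π into d portions of equal mass. Draw one pair (Rⱼ, Rⱼ′) from each portion, independently. Group the pairs by the square in which they fall. Give a group of size k its own k-dimensional coordinate subspace, and in it unit vectors aⱼ forming a centred regular simplex (any unit vector if k = 1). Symmetrise the points Rⱼaⱼ, −Rⱼ′aⱼ.

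The blocks in case (b) are unequal-length versions of the diplo-simplices studied by Ballinger et al. (2009). The main step of the proof is the lower bound in (b). The frame bound of Welch (1974) forces 2d directions to have large correlations, and these are cheapest between antipodal points. A counting inequality shows that giving one point several near-antipodes costs at least as much as it saves. What remains is the cost of a matching of the lengths.

### 3.2 Exact solutions for the Gaussian kernel

For the rest of this section let K(x, y) = exp(−‖x − y‖²/2). Other bandwidths follow by rescaling. The function

$$\psi(z)=(4z-1)e^{-z}+z^2-3z+1$$

has exactly two positive zeros, z₋ ∈ (1.17, 1.18) and z₊ ∈ (2.07, 2.08). For z > 0 it is negative precisely between them.

**Theorem 3.2.** Let n = 2d.

(i) Suppose z₋ ≤ R² ≤ z₊ almost surely. If R₁, …, R_d ∼ ρ are coupled so that ∑ⱼ exp(−Rⱼ²/2) is constant, then the symmetrisation of (±Rⱼeⱼ)ⱼ is K-optimal among all couplings. Whether or not such lengths exist, stratified lengths give error at most 𝓔ₙ* + n⁻².

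(ii) Every r > 0 with r² ∉ [z₋, z₊] has a neighbourhood with the following property. For each non-degenerate ρ supported there and all large d, no coupling with X_(d+i) = −Xᵢ for all i is K-optimal, even if its lengths are dependent.

Lengths as in (i) exist, for example, when d ≥ 4 and η is uniform on any shell inside {z₋ ≤ ‖x‖² ≤ z₊}. See Section 5.

### 3.3 Gaussian targets

For Gaussian targets the lengths concentrate, and their coupling affects the error at order d⁻². The same thresholds appear.

**Theorem 3.3.** Fix z > 0, and let η = N(0, (z/d)I_d) and n = 2d. As d → ∞,

$$\mathcal E(\mu_{\rm ort})-\mathcal E_{2d}^*=\frac{ze^{-z}\big(z+\max(\psi(z),0)\big)}{2d^2}+o(d^{-2}).$$

Algorithm C has error 𝓔*₂d + o(d⁻²).

> **Algorithm C (bent cross-polytope).** Let Vⱼ = (j − Uⱼ)/d, with independent uniform Uⱼ, and let Rⱼ = Q(Vⱼ). Set Rⱼ′ = Rⱼ if ψ(z) ≤ 0, and Rⱼ′ = Q(1 − Vⱼ) otherwise. Put
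>
> $$\theta=\frac{\sum_j\big(b(R_j)-b(R_j')\big)e_j}{\sum_j\big(b(R_j)+b(R_j')\big)}.$$
>
> Symmetrise the points Rⱼ(eⱼ − θ)/‖eⱼ − θ‖ and −Rⱼ′(eⱼ + θ)/‖eⱼ + θ‖.

## 4 Conclusion

We have solved the unrestricted K-optimal coupling problem exactly for two samples with bell-shaped kernels, and for 2d samples from a family of shells with the Gaussian kernel. Theorems 3.1 and 3.3 cover more targets, up to the stated lower-order terms. We do not treat d + 1 < n < 2d, or n = 2d with a widely spread radial law. Section 5 shows that the latter case needs configurations other than pairs.

# Appendix

## 5 Examples and counterexamples for Section 3

### 5.1 Lengths satisfying Theorem 3.2(i)

Let W be supported on [α, β]. Then d copies of W can be coupled to have constant sum in either of two cases:

- W has a monotone density, and α + (β − α)/d ≤ 𝔼W ≤ β − (β − α)/d (Wang and Wang, 2011).
- W has a density at least 3/(d(β − α)) on [α, β] (Puccetti et al., 2013).

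Take W = exp(−R²/2). For large d, the second case covers every fixed ρ whose density is bounded away from zero on its supporting interval.

Now let d ≥ 4, and let η be uniform on {s₁ ≤ ‖x‖² ≤ s₂}, with z₋ ≤ s₁ < s₂ ≤ z₊. The density of W is proportional to (−log w)^(d/2−1)/w. It is decreasing, so 𝔼W ≤ (α + β)/2. Comparing the density of R², proportional to s^(d/2−1), with (s − s₁)^(d/2−1) in likelihood ratio gives 𝔼(s₂ − R²) ≥ 2(s₂ − s₁)/(d + 2). Since s₂ − s₁ < 0.91,

$$\mathbb EW-\alpha\ge\frac{\alpha(s_2-s_1)}{d+2},\qquad \beta-\alpha=\alpha\big(e^{(s_2-s_1)/2}-1\big)\le0.64\,\alpha(s_2-s_1).$$

As 1/(d + 2) ≥ 0.64/d, the first case applies.

### 5.2 Theorem 3.1(b) needs a condition on the lengths

Take the Gaussian kernel, ρ = ¼δ₀ + ¾δ₁, and d even. Since c(0, ·) = 0, we have nT = d·e⁻¹g(−1). Place d/2 points at the origin and the others in d/2 mutually orthogonal equilateral triangles, then symmetrise. This gives Δ = 3d·e⁻¹g(−½). Since 3g(−½) < 0.32 and g(−1) > 0.36, Δ is below nT by a positive multiple of n.

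## 6 Proofs of results in Section 2

**Proof of Theorem 2.2.** Since φ decreases, opposite directions are optimal. It remains to minimise 𝔼φ(R₁ + R₂).

Let σ = x + y < τ with 0 ≤ x < y. For 0 < s < y − x we have κ(σ + s) ≥ κ(σ − s). If σ + s ≤ τ, this holds strictly, by monotonicity. Otherwise κ(σ + s) ≥ κ(2τ − σ − s) ≥ κ(σ − s). Integrating in s gives

$$2\varphi(x+y)>\varphi(2x)+\varphi(2y)\qquad(x+y<\tau,\ x\ne y). \tag{4}$$

*Part (i).* Take a symmetric optimal coupling of the lengths, which exists by weak compactness. By (4), replacing its restriction to {x + y < τ} by the diagonal plan with the same marginals does not increase the cost. Let ν be the marginal of the part now on the diagonal below τ/2.

The rest couples ρ − ν with itself and lies in {x + y ≥ τ}, where φ = φ̂. Countermonotone rearrangement does not increase its φ̂-cost, since φ̂ is convex. Since φ ≤ φ̂, the resulting plan is optimal.

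*Part (ii), Step 1: ν ≤ ρ.* The function Ξₚ(x) is jointly continuous, and

$$\Xi_p'(x)=\hat\kappa(x+y_p(x))-\kappa(2x).$$

Since yₚ(s) − s has the sign of xₚ − s,

$$\Xi_p(\tau/2)=\int_{\tau/2}^{x_p}\big[\hat\kappa(2s)-\hat\kappa(s+y_p(s))\big]ds\ge0.$$

For p ≥ F(τ/2), Ξₚ is decreasing, so p* exists. Assume until the end of Step 3 that p* > 0.

For x ∈ (0, τ/2], let y°(x) ≥ τ − x solve κ(x + y°(x)) = κ(2x). Then y° is continuous and strictly decreasing, with y°(τ/2) = τ/2.

For 0 < p < p*, the minimum of Ξₚ is negative, and Ξₚ′ < 0 just to the right of 0. So a(p) is an interior critical point. This means yₚ(a(p)) = y°(a(p)), that is,

$$F(a(p))-p=1-F\big(y^\circ(a(p))\big). \tag{5}$$

For p < p′ the difference Ξ_p′ − Ξₚ is nonincreasing, so a is nondecreasing. By (5) it is strictly increasing. Hence P(x) = ν[0, x] is continuous, and P(a(p)) = p.

Put G = F − P. By (5), G = 1 − F∘y° on supp ν ∖ {0}. On each gap of the support, G is F minus a constant. So G is continuous and strictly increasing, and ν ≤ ρ.

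*Step 2: a potential.* The countermonotone map Y of ρ − ν is the decreasing involution defined by G(x) + G(Y(x)) = 1 − p*. Let a* = max supp ν. By (5), Y(a*) = y°(a*) ≥ τ/2. Whenever s ≤ Y(a*) we have Y(s) ≥ a*, and therefore

$$Y(s)=y_{P(s)}(s). \tag{6}$$

The fixed point of Y is x* = x_p*. Define

$$u(x)=\tfrac12\hat\varphi(2x^*)+\int_x^{x^*}\hat\kappa(s+Y(s))\,ds,\qquad H(x,y)=\hat\varphi(x+y)-u(x)-u(y).$$

Then ∂_yH = κ̂(y + Y(y)) − κ̂(x + y). This is nonpositive for y < Y(x) and nonnegative for y > Y(x). Both partial derivatives vanish along the graph of Y, which is locally rectifiable, and H(x*, x*) = 0. Thus H ≥ 0, with equality on the graph. The equality also shows that u is bounded.

*Step 3: the diagonal.* Let Ξ(x) = φ(2x)/2 − u(x) on [0, τ/2]. By (6), Ξ′(x) = Ξ′_P(x)(x), and Ξ = Ξ_p* on [a*, τ/2]. By continuity, a* minimises Ξ_p* and the minimum is 0. So Ξ ≥ 0 on [a*, τ/2] and Ξ(a*) = 0.

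By (5), Ξ′ = 0 on supp ν ∖ {0}. On a gap between two support points, P equals a constant p. Both endpoints are one-sided limits of a at p, so both minimise Ξₚ. Hence Ξ takes equal values at the endpoints and no smaller value between them. Similarly a(0+) minimises Ξ₀, so Ξ ≥ Ξ(a(0+)) on [0, a(0+)]. Integrating from a*, we conclude that Ξ ≥ 0, with equality on supp ν.

If p* = 0, take ν = 0 and Y = y₀, and define u as above. Then Ξ = Ξ₀ ≥ 0 directly.

*Step 4: optimality.* We have 2u(x) ≤ φ(2x) for all x, by Step 3 below τ/2 and by H ≥ 0 above it. It follows that

$$u(x)+u(y)\le\varphi(x+y). \tag{7}$$

Indeed, use (4) when x + y < τ and H ≥ 0 otherwise. Every coupling therefore costs at least 2∫u dρ. Algorithm A costs at most

$$\int\varphi(2x)\,d\nu+\int\hat\varphi(x+Y(x))\,d(\rho-\nu)=2\int u\,d\rho,$$

so it is optimal.

Any optimal plan has equality in (7) on its support. Suppose p* > 0, and choose p ∈ (0, p*) so that x = a(p) satisfies y₀(x) ≠ x. Then y = y₀(x) < Y(x). If x + y < τ, then (7) is strict by (4). Otherwise ∂_yH < 0 on (y, Y(x)), and (7) is again strict. So the coupling of Theorem 2.9 is not optimal.

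Finally, for x > max(x*, τ/2), we have ∂_yH(x, y) > 0 for y just below x. Hence H(x, x) > 0, and X₂ = −X₁ is not optimal. ∎

## 7 Proofs of results in Section 3

### 7.1 A lower bound for 2d points of unequal length

Let ω(t) = (4t − 1)₊/3. The first half of the next proof adapts Selberg's form of Bessel's inequality (see Bombieri, 1971).

**Lemma 7.1.** For unit vectors u₁, …, uₙ with inner products tᵢⱼ, put

$$\chi_{ij}=\omega(t_{ij}^2)\,\mathbf 1\{t_{ij}<0\},\qquad N_i=\sum_j\chi_{ij},\qquad D_i=\sum_j\omega(t_{ij})\ge1.$$

Then ∑ᵢ(Nᵢ − 1)₊ ≤ ∑ᵢ(Dᵢ − 1).

*Proof.* We first show that Zᵢ = ∑ⱼχᵢⱼ/Dⱼ ≤ 1. Fix i with Zᵢ > 0, and consider only those j with χᵢⱼ > 0. Set

$$s_j=-t_{ij},\qquad x_j=\frac{\chi_{ij}}{Z_iD_j},\qquad y_j=\frac{x_j}{s_j}.$$

Then ∑xⱼ = 1 and ⟨−uᵢ, ∑yⱼuⱼ⟩ = 1. Use t ≤ ¼ + ¾ω(t) and 2yⱼyₗ ≤ yⱼ² + yₗ², and then Jensen's inequality:

$$1\le\sum_{j,l}y_jy_lt_{jl}\le\frac14\Big(\sum_jy_j\Big)^2+\frac34\sum_jy_j^2D_j\le\sum_jx_j\,\frac{1+3\chi_{ij}/Z_i}{4s_j^2}.$$

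Since 4sⱼ² = 1 + 3χᵢⱼ, this forces Zᵢ ≤ 1.

Consequently (Nᵢ − 1)₊ ≤ ∑ⱼχᵢⱼ(1 − 1/Dⱼ). As χ is symmetric and Dᵢ/Dⱼ + Dⱼ/Dᵢ ≥ 2,

$$\sum_{i,j}\chi_{ij}\Big(1-\frac1{D_j}\Big)\le\sum_{i,j}\chi_{ij}\frac{D_i-1}{D_j}=\sum_iZ_i(D_i-1)\le\sum_i(D_i-1).\qquad∎$$

**Lemma 7.2.** Let v : I → ℝ satisfy v(r) + v(r′) ≤ 2c(r, r′) and sup v − inf v ≤ σ_I/2. For any 2d unit vectors in ℝᵈ and any lengths rᵢ ∈ I,

$$\sum_{i\ne j}t_{ij}^2\,q(r_i,r_j,t_{ij})\ge\sum_iv(r_i).$$

*Proof.* Let M = sup v. We may assume M ≥ 0, since the left side is nonnegative. Put ε = σ_I/2, εᵢ = M − v(rᵢ) ∈ [0, ε], and εᵢⱼ = (εᵢ + εⱼ)/2. Convexity in t gives

$$q(r_i,r_j,t)-M\ge-\varepsilon_{ij}+2\varepsilon(1+t).$$

For t = −s < 0, using ε ≥ εᵢⱼ and 3s² ≤ 2s + 1,

$$t^2(q-M)\ge-\varepsilon_{ij}s^2(2s-1)\ge-\varepsilon_{ij}\,\omega(s^2).$$

For t ≥ 0,

$$t^2(q-M)\ge\varepsilon t^2(1+2t)\ge\varepsilon\,\omega(t),$$

because 6t³ + 3t² − 4t + 1 has minimum 2/9 on [0, 1], at t = 1/3. Summing and applying Lemma 7.1,

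$$\sum_{i\ne j}t_{ij}^2(q-M)\ge-\sum_i\varepsilon_iN_i+\varepsilon\sum_i(D_i-1)\ge-\sum_i\varepsilon_i.$$

The Gram matrix has trace 2d and rank at most d, so ∑_(i≠j) tᵢⱼ² ≥ (2d)²/d − 2d = 2d. The sum in the lemma is therefore at least 2dM − ∑εᵢ = ∑v(rᵢ). ∎

### 7.2 Proof of Theorem 3.1

By (2) and (3), it suffices to show that Δ ≥ nT for every coupling, and that Δ ≤ nT + C√n for Algorithm B.

*Lower bound.* Case (a) is immediate from (2). In case (b), Kantorovich duality and the symmetry of c give T = sup 𝔼v(R), over continuous v with v(r) + v(r′) ≤ 2c(r, r′). Any such v is at most max c. Replacing v by max(v, 2 min c − max c) therefore preserves the constraint, and does not decrease 𝔼v(R). The new function has oscillation at most 2(max c − min c) ≤ σ_I/2. Lemma 7.2 now gives Rem ≥ nT.

*Upper bound.* For a centred regular simplex a₁, …, a_k of unit vectors and reals βⱼ with mean β̄,

$$\Big\|\sum_j\beta_ja_j\Big\|^2=\frac k{k-1}\sum_j(\beta_j-\bar\beta)^2\le\frac k2\big(\max\beta-\min\beta\big)^2. \tag{8}$$

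In case (a) there are at most √n blocks, with sizes between 2 and √n + 2. They occupy at most n − 1 ≤ d dimensions. The following bounds hold for each γ.

- The function w is monotone with total variation 1. Its squared oscillations over the strata sum to at most 1, so Rad ≤ ¼.
- The function b is nonnegative, with maximum e^(−1/2) and total variation 2e^(−1/2). Its squared oscillations over the blocks sum to at most 2/e, so (8) gives Lin ≤ (√n + 2)/e.
- For t ≤ 0 we have q(r, r′, t) ≤ q(r, r′, 0) ≤ 2/e². A block has k(k − 1) ordered pairs with t = −1/(k − 1), so Rem ≤ 4√n/e².

The total is at most 0.91√n + 1 ≤ 2√n.

In case (b), w and b are bounded and Lipschitz on I, uniformly in γ. At most N² portions meet more than one square, so independence gives Rad = O(d/N² + N²). By (8), and since there are at most N² singleton groups, Lin satisfies the same bound.

The d antipodal pairs contribute exactly nT to Rem. A group of size k ≥ 2 has 4k(k − 1) other ordered pairs, each with t² = (k − 1)⁻², and these contribute at most 8. Different groups are orthogonal. Hence Δ ≤ nT + O(d/N² + N²) = nT + O(√n). ∎

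### 7.3 Proof of Theorem 3.2

The derivative ψ″(z) = (4z − 9)e^(−z) + 2 increases from −7 on [0, 13/4] and is positive afterwards. So ψ has at most three zeros on [0, ∞), counted with multiplicity. Now ψ(0) = 0, and ψ has signs +, −, −, + at 1.17, 1.18, 2.07, 2.08. This proves the description of z₋ and z₊.

Here γ = 1 and c(r, r′) = exp(−(r + r′)²/2) − (1 − rr′)w(r)w(r′). With ζ = rr′, differentiation gives

$$\partial_r\partial_{r'}c=w(r)w(r')\big[\psi(\zeta)-(r-r')^2(1-e^{-\zeta})\big]. \tag{9}$$

Also, for r ≤ r′,

$$c(r,r)+c(r',r')-2c(r,r')=\iint_{[r,r']^2}\partial_1\partial_2c. \tag{10}$$

*Part (i).* Let I = [√z₋, √z₊] and v(r) = c(r, r). By (9) and (10), v(r) + v(r′) ≤ 2c(r, r′) on I². We check the oscillation condition of Lemma 7.2.

As a function of z = r², v = e^(−z)(e^(−z) − 1 + z), with derivative e^(−z)(2 − z − 2e^(−z)). It is unimodal, with maximum (z₀/2)(1 − z₀/2) < 0.163 at some z₀ ∈ (1.59, 1.60). Its values at 1.17 and 2.08 exceed 0.149. So its oscillation on I is below 0.014.

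Next,

$$\partial_tq(r,r',-1)=e^{-(r-r')^2/2}h(\zeta),\qquad h(\zeta)=e^{-\zeta}\big(\zeta-2+(\zeta+2)e^{-\zeta}\big).$$

The function e^ζh′(ζ) = 3 − ζ − (2ζ + 3)e^(−ζ) is concave on [1.17, 2.08] and positive at both ends. Thus h ≥ h(1.17) > 0.047 there. Since (r − r′)² < 0.131 on I², we get σ_I > 0.04 > 2 × 0.014.

Lemma 7.2 therefore gives Δ(μ) ≥ n𝔼c(R, R) for every coupling μ. The points ±Rⱼeⱼ have Lin = 0, Rem = n𝔼c(R, R) and Rad = 4Var(∑ⱼw(Rⱼ)). The last term vanishes when the sum is constant. It is at most 1 for stratified lengths, as in Section 7.2.

*Part (ii).* Since ψ(r²) > 0, (9) is positive on I² for some compact interval I around r. By (10), for non-degenerate ρ on I, even independent lengths give 𝔼c(R, R′) < 𝔼c(R, R). So T < 𝔼c(R, R).

Every antithetic coupling has Δ ≥ n𝔼c(R, R), from its antipodal pairs alone. Algorithm B has Δ ≤ nT + C√n, which is smaller for large d. ∎

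### 7.4 Proof of Theorem 3.3

Write ξ = R − √z and J = e^(−z)ψ(z). The chi distribution satisfies √d·ξ ⇒ N(0, z/2) and ℙ(|ξ| > s) ≤ 2exp(−c₀ds²), with c₀ = c₀(z) > 0. In particular 𝔼ξ² ∼ z/(2d) and 𝔼|ξ|³ = O(d^(−3/2)).

Since w′(√z)² = ze^(−z), it follows that 2nV → 2z²e^(−z). By (3), it suffices to prove

$$\min_\mu\Delta(\mu)=n\,\mathbb Ec(R,R)-2zJ_++o(1), \tag{11}$$

with Algorithm C attaining the right side.

By (9) and (10), and because c has bounded third derivatives, any r = √z + y and r′ = √z + y′ satisfy

$$c(r,r)+c(r',r')-2c(r,r')=J(y-y')^2+O(|y|^3+|y'|^3). \tag{12}$$

*Lower bound.* For a large constant C₁, (12) shows that v(r) = c(r, r) − 2J₊y² − C₁|y|³ satisfies v(r) + v(r′) ≤ 2c(r, r′). On a small fixed interval I around √z, it also satisfies the oscillation condition of Lemma 7.2.

Under any coupling, the union bound shows that all lengths lie in I except with exponentially small probability. On the exceptional event, the sum defining Rem is still nonnegative. Hence

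$$\mathrm{Rem}\ge n\,\mathbb Ev(R)-o(1)=n\,\mathbb Ec(R,R)-2zJ_+-o(1).$$

*Upper bound.* Let δ = d^(−1/2) log d. In Algorithm C, all lengths are within δ of √z except with probability o(d⁻³).

Clip the lengths to that range. The oscillations of w over the clipped strata sum to at most 2δ. By independence, Rad = O(δ²) + O(d·ℙ(|ξ| > δ)) = o(1).

The sums defining Lin and Rem are always O(d²), so the exceptional event contributes o(1) to each. Off that event,

$$|\theta_j|=O(\delta/d),\qquad\|\theta\|^2=O(\delta^2/d),\qquad\|e_j\pm\theta\|=1+O(\delta/d).$$

By the choice of θ,

$$\sum_j\big[b(R_j)(e_j-\theta)-b(R_j')(e_j+\theta)\big]=0.$$

Normalising the directions changes this sum by a vector of norm O(δ/√d), so Lin = o(1).

Directions in different pairs have inner product O(δ/d). Directions in the same pair have inner product −1 + O(δ²/d). Summing over all pairs, Rem = n𝔼c(R, R′) + o(1), where R′ = R if J ≤ 0, and (R, R′) is countermonotone if J > 0.

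This proves (11) for J ≤ 0. For J > 0, the quantile function of √d·ξ converges in L² to that of N(0, z/2). Hence 𝔼(R − R′)² ∼ 2z/d, and (12) gives

$$n\,\mathbb Ec(R,R')=n\,\mathbb Ec(R,R)-2zJ+o(1).$$

This is (11). ∎
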